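# Limits of Clustered Over-the-Air Decentralized Learning via Noise Splitting and a Covering Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered decentralized federated learning (DFL), devices send gradients over the air to cluster heads that share a backhaul. We ask how small the learning error can be in this two-tier architecture, for smooth strongly convex losses with bounded gradient moments, Rayleigh fading, and a per-round power limit. Up to absolute constants and a second-order term, the cost of the channel is determined by a covering linear program in the large-scale gains. A linear scheme attains it. The matching lower bound holds at every horizon for stateless devices. It also holds with arbitrary memory, feedback and coding, as long as no device could deliver more than 1/24 nat per model coordinate on its own. The proof divides the receiver noise among the devices by a matrix supermartingale. For planar networks with equal datasets, clustering with individual treatment of stragglers is within a constant of the program on all deployments if and only if the path-loss exponent $\gamma$ exceeds 2. On a uniform grid, a budget that supports $M$ evenly spread heads reduces the channel cost by a factor of order $1$, $\log 2M$ or $M^{\gamma/2-1}$ when $\gamma<2$, $\gamma=2$ or $\gamma>2$, respectively.

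## I. Introduction

Over-the-air (OTA) aggregation lets many devices add their gradients in one transmission, but its accuracy suffers when some devices are far from the receiver. Zheng, Liu and Zhang [1] address this in server-free networks by choosing cluster heads and joining them with reliable links under a budget. They state an $\mathcal O(1/t)$ error bound for given channel realizations. They then select the heads by minimizing a weighted sum of inverse channel gains, with one term per device.

Their analysis concerns one transceiver, and it leaves three questions: (*a*) what is the least error that any transceiver can achieve with given heads; (*b*) how much is lost by assigning each device to one head; and (*c*) how much can a given backhaul budget reduce the error?

The closest lower bounds concern a single receiver. Jha, Mayekar and Tyagi [2] treat optimization over one Gaussian link, and Jha [3] treats a multiple-access channel. Lee, Barnes and Özgür [4] determine the risk of one-shot estimation over a Gaussian multiple-access channel within a logarithmic factor. For unequal path losses [5], [6] and for several clusters [7], convergence guarantees are available for particular schemes. We know of no matching bounds for several receivers with an arbitrary matrix of path losses, which is the setting needed to compare backhaul designs.

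We give such bounds in terms of a covering linear program (LP). Specifically, we (*a*) turn any primal solution into a linear transceiver, and any dual solution into a lower bound; (*b*) show that, in the plane with equal datasets, rounding the LP to clusters and stragglers always costs at most a constant exactly when $\gamma>2$; and (*c*) find the order of the optimum under the budget constraints of [1] on a grid of $N$ devices. For $\gamma>2$, that optimum is smaller than the best value of the objective in [1] by a factor of order $N/M$. The lower bound covers stateless protocols at every horizon, and general protocols in the energy-limited regime specified in Theorem 2.

## II. System Model and Preliminaries

There are $N$ single-antenna devices. They minimize $f(x)=\sum_n w_nf_n(x)$ over $x\in\mathbb R^d$, where $w_n$ is the fraction of the data held by device $n$. Of these devices, $K$ are *heads*, joined by a connected noiseless backhaul. The others form the set $\mathcal U$ of *members*. The symbols $c$ and $C$ denote positive absolute constants, except that they may depend on $\gamma$ in Sections IV-D and V.

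### A. Communication Model

The channel from member $n$ to head $k$ is $h_{nk}\sim\mathcal{CN}(0,\alpha_{nk})$, independently across links and rounds. A missing link has $\alpha_{nk}=0$. Write $h_n=(h_{nk})_{k\le K}$, and assume that $\bar\alpha_n=\sum_k\alpha_{nk}>0$.

In each round, member $n$ sends $z_n\in\mathbb C^m$, where $m$ is arbitrary. Head $k$ observes row $k$ of
$$Y=\sum_{n\in\mathcal U}h_nz_n^{\mathsf T}+W,$$
where $W$ has independent $\mathcal{CN}(0,N_0)$ entries. For every learning instance, round and member, we require
$$\mathbb E\big[\|z_n\|^2\mid\text{current channels}\big]\le dP_0. \tag{1}$$
Put $\rho=P_0/N_0$.

A *protocol* runs for $T$ rounds. In each round, every device draws one stochastic gradient at a point chosen by the heads, and the members transmit. The heads finally output $\hat x$. For the lower bounds, we let every device know the *public history*: all past observations, the heads' gradients, all channels up to the current round, and shared randomness.

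The signal $z_n$ may be any function of the public history and of all gradients that member $n$ has drawn. A protocol is *stateless* if $z_n$ depends only on the public history and the current gradient. As in the uplink of [1], members do not hear or relay one another.

### B. Preliminaries on Clustered Aggregation

In [1], each member $n$ belongs to one cluster $\mathcal C_k$ and inverts its channel to head $k$. This is a stateless protocol with a separate band for each cluster, provided that its two normalization scalars are fixed or computed from the public history. We do not model a noiseless uplink for those scalars.

The noise contributed by cluster $k$ is proportional to the reciprocal of $\min_{n\in\mathcal C_k}|h_{nk}|^2/w_n^2$. This minimum is exponentially distributed, so its reciprocal has infinite mean. Replacing the minimum by its mean gives the design objective of [1], which in our normalization is
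$$\mathcal J=\sum_{n\in\mathcal U}\min_k\frac{w_n^2}{\alpha_{nk}}.$$

### C. A Covering Program

Our figure of merit is
$$\Phi(w)=\min_{u,s\ge0}\Big\{\sum_ku_k+\sum_{n\in\mathcal U}s_n:\ \sum_k\alpha_{nk}u_k+\bar\alpha_ns_n\ge w_n^2\ \ \forall n\in\mathcal U\Big\}. \tag{2}$$
The variable $u_k$ is a fixed receive gain at head $k$, which serves every member that head hears. The variable $s_n$ pays for coherent combining aimed at member $n$ alone. LP duality gives
$$\Phi(w)=\max_{y\in\mathcal Y}\sum_ny_nw_n^2,\qquad \mathcal Y=\Big\{y\ge0:\ \sum_ny_n\alpha_{nk}\le1\ \forall k,\ \ y_n\bar\alpha_n\le1\ \forall n\Big\}. \tag{3}$$

At short horizons it can pay to underweight distant members, as observed in [5]. We therefore define
$$\Psi_T(w)=\min_{0\le w'\le w}\Big(\|w-w'\|_1+\sqrt{\Phi(w')/(\rho T)}\Big)^2. \tag{4}$$
Both $\Phi$ and $\Psi_T$ depend only on the members' weights. We always have $\Psi_T\le\Phi/(\rho T)$. Equality holds once $\rho T\min_n\bar\alpha_n\ge1$, because $\sqrt\Phi$ is a norm with value $\bar\alpha_n^{-1/2}$ at the unit vector $e_n$.

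Call $(\lambda,y)$ *admissible* if $\lambda\in[0,1]^{\mathcal U}$, $y\in\mathcal Y$ and $\rho T\sum_n\lambda_n^2/y_n\le1$, with $0/0=0$. Then
$$\sqrt{\Psi_T(w)}=\max\{\langle\lambda,w\rangle:\ (\lambda,y)\text{ admissible}\}. \tag{5}$$
Indeed, the real vectors $\lambda$ that satisfy the last inequality for some $y\in\mathcal Y$ form a convex body. By Cauchy–Schwarz and (3), its support function is $\sqrt{\Phi/(\rho T)}$. The support function of its intersection with $[-1,1]^{\mathcal U}$ is the infimal convolution of this norm with the $\ell_1$ norm. Both norms are monotone in the absolute values of the coordinates, so the infimum can be restricted to $0\le w'\le w$.

## III. DFL via Cooperative Two-Slot Aggregation

### A. Gradient Aggregation

Let $w'$ attain (4), with $w'_n=w_n$ for heads. Let $(u,s)$ attain $\Phi(w')$, and define
$$\tilde u_k=u_k+\sum_ns_n\alpha_{nk}/\bar\alpha_n,\qquad\text{so that}\quad\sum_k\tilde u_k=\Phi(w').$$
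Members with $w'_n=0$ stay silent. Any other member is of *type I* if $\sum_k\alpha_{nk}\tilde u_k\ge w_n'^2/2$, and of *type II* otherwise.

Pack each stochastic gradient $g_n$ into $\lceil d/2\rceil$ complex symbols. Suppose that $\mathbb E\|g_n\|^2\le G^2$, and set $\omega=\sqrt{dP_0}/G$. The whole network shares two slots.

- **Slot 1.** The receive vector has entries $a_k=\sqrt{8\tilde u_k/\pi}$. Each type-I member sends
$$\omega\,\frac{w'_n}{\mathbb E|a^{\mathsf H}h_n|}\,e^{-\mathrm i\arg(a^{\mathsf H}h_n)}g_n.$$
- **Slot 2.** The receive vector is $a'=\sum_{l\text{ of type II}}w'_lh_l/\bar\alpha_l$. Each type-II member sends $\omega g_n$.

Slot 1 uses the phase-only correction of [8], and slot 2 uses a weighted form of the combiner in [9]. The LP decides which devices use each slot.

With slot outputs $Y_1$ and $Y_2$, unpack $(a^{\mathsf H}Y_1+a'^{\mathsf H}Y_2)/\omega$ and add the heads' own weighted gradients. Call the result $\hat g$. It is a sum of $K$ vectors, each computed by one head from its own observations and channels.

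**Lemma 1.** *For independent stochastic gradients, the scheme satisfies (1), $\mathbb E\hat g=\sum_nw'_n\mathbb Eg_n$, and*
$$\mathbb E\|\hat g-\mathbb E\hat g\|^2\le G^2V,\qquad V=2\|w\|_2^2+5\Phi(w')/\rho.$$

*Proof.* For type I, we have $\mathbb E|a^{\mathsf H}h_n|=(2\sum_k\alpha_{nk}\tilde u_k)^{1/2}\ge w'_n$. Hence (1) holds for both types. The coefficients of the type-I gradients in $\hat g$ are independent, with means $w'_n$ and variances $(4/\pi-1)w_n'^2$.

A type-II member satisfies $w_n'^2\le2\bar\alpha_ns_n$ by (2). Its coefficient $a'^{\mathsf H}h_n$ has mean $w'_n$. The centered variables $h_l^{\mathsf H}h_n$, indexed by ordered pairs $(l,n)$, are orthogonal and have variances $\sum_k\alpha_{lk}\alpha_{nk}$. The type-II coefficients are therefore uncorrelated, with variances
$$\sum_k\alpha_{nk}\sum_{l\text{ of type II}}\frac{w_l'^2\alpha_{lk}}{\bar\alpha_l^2}\le2\sum_k\alpha_{nk}\tilde u_k\le w_n'^2.$$

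Thus fading and gradient sampling each contribute at most $G^2\|w\|_2^2$. Receiver noise contributes at most
$$dN_0\big(\|a\|^2+\mathbb E\|a'\|^2\big)/\omega^2\le(8/\pi+2)G^2\Phi(w')/\rho.\qquad\blacksquare$$

### B. Model Update

The heads use the backhaul once every $H$ rounds. Starting from a point $x_1$ of the domain $\mathcal X$ specified below, they repeat three steps for $i=1,\dots,I=\lfloor T/H\rfloor$.

1. Run $H$ aggregation rounds at $x_i$.
2. Sum their local contributions along a spanning tree of the backhaul, obtaining the average $\bar g_i$ of the $H$ estimates.
3. Broadcast $x_{i+1}=\Pi_{\mathcal X}\big(x_i-\frac{2}{\mu(i+2)}\bar g_i\big)$, where $\Pi_{\mathcal X}$ is projection and $\mu$ is the strong-convexity constant.

The output is $x_{I+1}$. Step 2 sends one vector in each direction over each tree link. This is the traffic of one gossip step, although its latency grows with the depth of the tree.

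## IV. Performance Analysis and System Optimization

### A. Learning Convergence Analysis

We use the assumptions of [1], with an explicit domain on which the gradient bound holds.

**Assumption 1.** Each $f_n$ is $L$-smooth and $\mu$-strongly convex. The minimizer $x^*$ of $f$, all query points, and the output lie in the ball $\mathcal X$ of radius $r_0=G/(2\mu)$ about the origin.

**Assumption 2.** Given the query points, stochastic gradients are drawn independently, are unbiased, and satisfy $\mathbb E\|g_n\|^2\le G^2$.

The *normalized error* $\mathcal E_T$ of a protocol is the supremum of $(\mu/G)^2\,\mathbb E\|\hat x-x^*\|^2$ over all such instances. The expectation includes the fading.

**Theorem 1.** *For $T\ge H$, the stateless scheme of Section III satisfies*
$$\mathcal E_T\le C\Big(\Psi_T(w)+\frac{\|w\|_2^2}{T}+\frac{L^2H^2}{\mu^2T^2}\Big).$$

Call member $n$ *weak* if $\rho T\bar\alpha_n\le1/24$. The left side is its wideband capacity to all heads over the whole run, in nats per model coordinate. Let $w^{\rm weak}$ agree with $w$ on weak members and vanish elsewhere.

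**Theorem 2.** *For all gains, $d$, $m$ and $T$:*

*(a) Every protocol satisfies $\mathcal E_T\ge c\big(\Psi_T(w^{\rm weak})+\|w\|_2^2/T\big)$.*

*(b) Every stateless protocol satisfies $\mathcal E_T\ge c\big(\Psi_T(w)+\|w\|_2^2/T\big)$.*

Apart from the $T^{-2}$ term, the scheme is thus order-optimal among stateless protocols. It is order-optimal among all protocols when all members are weak. In particular, the best stateless coefficient of $1/T$ has order $\|w\|_2^2+\Phi(w)/\rho$.

*Proof of Theorem 1.* Rescale so that $\mu=G=1$, and write $\kappa=L/\mu$ and $b=\|w-w'\|_1$. Let $\epsilon_i=\mathbb E\|x_i-x^*\|^2$ and $m_i=\mathbb E[\bar g_i\mid x_i]$. Then $\epsilon_1\le1$, $\|m_i\|\le1$ and $\|m_i-\nabla f(x_i)\|\le b$. Strong convexity gives
$$-2\langle m_i,x_i-x^*\rangle\le-\tfrac32\|x_i-x^*\|^2+2b^2.$$
By Lemma 1,
$$\epsilon_{i+1}\le\frac{i-1}{i+2}\epsilon_i+\frac{4b^2}{i+2}+\frac{4(V/H+\mathbb E\|m_i\|^2)}{(i+2)^2}.$$
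Multiplying by $i(i+1)(i+2)$ and summing gives, for every $I\ge1$,
$$\epsilon_{I+1}\le\frac43b^2+\frac{2V}{HI}+\frac4{I^3}\sum_{i\le I}i\,\mathbb E\|m_i\|^2. \tag{6}$$

Using $\|m_i\|\le1$ in (6) yields $\epsilon_i\le C(b^2+(V/H+1)/i)$ for all $i$. If $I\le\kappa^2$, this implies
$$\epsilon_{I+1}\le C\big(b^2+V/(HI)+\kappa^2/I^2\big).$$
If $I>\kappa^2$, the same inequality follows by substituting $\mathbb E\|m_i\|^2\le2\kappa^2\epsilon_i+2b^2$ into (6). Finally, $HI\ge T/2$. $\blacksquare$

### B. Noise Splitting

The lower bound replaces the shared channel by private channels from which the shared one can be simulated. Member $n$ will get a private channel with noise variance $\nu_nN_0$. Simulation is possible if $\sum_n\nu_nh_nh_n^{\mathsf H}\preceq I$. A dual solution $y$ satisfies this condition on average. The next lemma enforces it for every fading realization, and it also allows only a random subset of members to be active.

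Dividing Gaussian noise among parties is familiar from distributed privacy mechanisms [10]. Our construction adapts the barrier method of Batson, Spielman and Srivastava [11], which was applied to independent random vectors in [12].

**Lemma 2.** *Consider members $1,\dots,q$ and numbers $y_n>0$ with $\sum_ny_n\alpha_{nk}\le1$ for all $k$. Let $\delta_n$ be Bernoulli variables with means $p_n>0$, independent of each other and of the channels. There are positive functions $\nu_n$ of the channels and of $\delta$ such that, always,*
$$\sum_n\delta_n\nu_nh_nh_n^{\mathsf H}\preceq I,$$
*and, for every $n$,*
$$\mathbb E[1/\nu_n\mid\delta_n=1]\le2\bar\alpha_n+2p_n/y_n.$$

*Proof.* Let $D_n=\frac12y_n\operatorname{diag}(\alpha_{n1},\dots,\alpha_{nK})$, so that $\sum_nD_n\preceq I/2$. Start with $A_0=I/2$ and define
$$Q_n=(A_{n-1}+D_n)^{-1},\qquad\frac1{\nu_n}=h_n^{\mathsf H}Q_nh_n+\frac{2p_n}{y_n},$$
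$$A_n=A_{n-1}+D_n-\delta_n\nu_nh_nh_n^{\mathsf H}.$$
Since $\nu_nh_n^{\mathsf H}Q_nh_n<1$, every $A_n$ is positive definite. Positivity of $A_q$ proves the first claim.

The Sherman–Morrison formula gives
$$A_n^{-1}=Q_n+\frac{\delta_ny_n}{2p_n}Q_nh_nh_n^{\mathsf H}Q_n.$$
Given the variables with indices below $n$, its mean is $Q_n+Q_nD_nQ_n$. Applying the resolvent identity twice gives
$$A_{n-1}^{-1}=Q_n+Q_nD_nQ_n+Q_nD_nA_{n-1}^{-1}D_nQ_n.$$
The last term is positive semidefinite, so $A_n^{-1}$ is a matrix supermartingale. Consequently,
$$\mathbb EQ_n\preceq\mathbb EA_{n-1}^{-1}\preceq2I.$$
The variables $Q_n$, $h_n$ and $\delta_n$ are independent. Hence $\mathbb E[h_n^{\mathsf H}Q_nh_n\mid\delta_n=1]\le2\bar\alpha_n$. $\blacksquare$

### C. Proof of the Lower Bound

Steps 1–5 bound the channel term in Theorem 2(a). Step 6 treats stateless protocols, and Step 7 supplies the sampling term.

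**Step 1: Choice of dual variables.** Let $\psi=\sqrt{\Psi_T(w^{\rm weak})}$, and assume $\psi>0$. We claim that some admissible pair, with $\lambda$ supported on weak members, satisfies
$$\langle\lambda,w\rangle\ge\psi/25,\qquad\rho T\lambda_n/y_n\le1/24\quad\forall n. \tag{7}$$
Take a maximizer in (5) for $w^{\rm weak}$ supported on weak members. Let $\mathcal B$ be the set of indices that violate the second condition. Then
$$\sum_{n\in\mathcal B}\lambda_n\le24\rho T\sum_n\lambda_n^2/y_n\le24.$$
If the indices outside $\mathcal B$ contribute at least $\psi/25$, set $\lambda$ to zero on $\mathcal B$. Otherwise some $n\in\mathcal B$ has $w_n\ge\psi/25$, and the pair $(e_n,e_n/\bar\alpha_n)$ works.

For members with $\lambda_n>0$, put
$$p_n=\max\{\lambda_n,\,y_n\bar\alpha_n\}\le1,\qquad b_n=\lambda_n/p_n\le1.$$
Weakness and (7) give
$$\bar\alpha_n\le p_n/y_n\le1/(24\rho T). \tag{8}$$

**Step 2: Random instance.** Draw $\theta\in[-\frac12,\frac12]^d$ with independent coordinates of density $\varphi(v)=2\cos^2(\pi v)$. This density has Fisher information $4\pi^2$. Put each member with $\lambda_n>0$ in an active set $\mathcal A$, independently with probability $p_n$.

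Given $\theta$ and $\mathcal A$, draw independent signs $\xi_{nj}\in\{\pm1\}$ with means $b_n\theta_j$, for $n\in\mathcal A$ and $j\le d$. All other devices have $\xi_n=0$. Use exact gradients of
$$f_n(x)=\frac\mu2\big\|x-r_0\xi_n/\sqrt d\big\|^2.$$
Both assumptions hold, and $x^*=r_0S/\sqrt d$ with $S=\sum_nw_n\xi_n$. Writing $\hat x=r_0\hat S/\sqrt d$, we obtain
$$\mathcal E_T\ge\mathbb E\|\hat S-S\|^2/(4d). \tag{9}$$

**Step 3: Simulation.** Apply Lemma 2 in each round, with $\delta_n$ the indicator of $n\in\mathcal A$. For each active member, generate a private output $\tilde z_n$ by adding independent $\mathcal{CN}(0,\nu_nN_0I_m)$ noise to $z_n$. Also generate a Gaussian matrix $W_0$ with independent columns of covariance $N_0(I-\sum_{n\in\mathcal A}\nu_nh_nh_n^{\mathsf H})$. Then
$$\sum_{n\in\mathcal A}h_n\tilde z_n^{\mathsf T}+\sum_{n\in\mathcal U\setminus\mathcal A}h_nz_n^{\mathsf T}+W_0$$
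has exactly the conditional law of $Y$. Run the protocol on this simulated channel.

Let the transcript $\mathcal T$ contain $\mathcal A$, all random seeds, all channels, all private outputs, and the matrices $W_0$. It determines the inactive members' signals, the public history, and $\hat S$.

For a fixed transcript, the signals of member $n$ depend only on $\xi_n$. The likelihood therefore factors over active members. Hence *the vectors $\xi_n$ remain independent given $(\theta,\mathcal T)$*. This is the product structure used for digital protocols in [13], which the shared channel itself lacks.

**Step 4: Information per member.** Write $\mathbb E_n$ for expectation given $n\in\mathcal A$. Let $I_n$ be the mutual information between $\xi_n$ and $\mathcal T$ given $(\theta,\mathcal A)$, averaged under this conditioning.

By prior independence, also conditioning on the other vectors $\xi_l$ can only increase this information. Compare the resulting transcript law with the law in which member $n$'s private outputs are pure noise. The latter does not depend on $\xi_n$. The chain rule for relative entropy, (1), Lemma 2 and (8) give
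$$I_n\le\sum_{t\le T}\mathbb E_n\frac{\|z_n^{(t)}\|^2}{N_0\nu_n^{(t)}}\le4d\rho T\,\frac{p_n}{y_n}.$$

Set $\Delta_{nj}=\mathbb E[\xi_{nj}\mid\theta,\mathcal T]-b_n\theta_j$ for active $n$. Relative entropy to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality therefore gives
$$\iota_n:=\frac1d\sum_j\mathbb E_n\Delta_{nj}^2\le\frac{2I_n}d\le8\rho T\,\frac{p_n}{y_n}\le\frac13. \tag{10}$$

Given $(\theta,\mathcal A)$, each $\Delta_{nj}$ has mean zero. For distinct active $n$ and $l$, posterior independence gives
$$\Delta_{nj}\Delta_{lj}=\mathbb E\big[(\xi_{nj}-b_n\theta_j)(\xi_{lj}-b_l\theta_j)\mid\theta,\mathcal T\big].$$
Thus $\Delta_{nj}$ and $\Delta_{lj}$ are orthogonal given $(\theta,\mathcal A)$.

**Step 5: Estimation bound.** We use the van Trees argument [14], bounding Fisher information by mutual information as in [4], [15]. The derivative in $\theta_j$ of the log joint density of $(\theta,\mathcal T)$ is
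$$\sigma_j=\frac{\varphi'(\theta_j)}{\varphi(\theta_j)}+\sum_{n\in\mathcal A}\frac{b_n\Delta_{nj}}{1-b_n^2\theta_j^2}.$$
Orthogonality, (10) and admissibility yield
$$\frac1d\sum_j\mathbb E\sigma_j^2\le4\pi^2+\frac{16}9\sum_np_nb_n^2\iota_n\le4\pi^2+\frac{128}9<54. \tag{11}$$

Let $\bar S=\mathbb E[S\mid\theta,\mathcal T]$. For a fixed transcript, the joint density is the prior times a positive polynomial in $\theta$, and it vanishes on the boundary of the cube. Integration by parts gives $\mathbb E[(\hat S_j-\bar S_j)\sigma_j]=\mathbb E\,\partial_j\bar S_j$. By Jensen's inequality and Cauchy–Schwarz,
$$\frac1d\mathbb E\|\hat S-S\|^2\ge\frac1d\mathbb E\|\hat S-\bar S\|^2\ge\frac1{54}\Big(\frac1d\sum_j\mathbb E\,\partial_j\bar S_j\Big)^2. \tag{12}$$

Differentiating the product posterior gives
$$\partial_j\bar S_j=\sum_{n\in\mathcal A}w_nb_n\frac{\operatorname{Var}(\xi_{nj}\mid\theta,\mathcal T)}{1-b_n^2\theta_j^2}.$$
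By the law of total variance and (10),
$$\frac1d\sum_j\mathbb E\,\partial_j\bar S_j\ge\sum_nw_n\lambda_n\big(1-\tfrac43\iota_n\big)\ge\tfrac59\langle\lambda,w\rangle.$$
Together with (7), (9) and (12), this proves $\mathcal E_T\ge c\,\Psi_T(w^{\rm weak})$.

**Step 6: Stateless protocols.** Take a maximizer in (5) for $w$. Make every member with $\lambda_n>0$ active, so that $p_n=1$ and $b_n=\lambda_n$. In each round, an active member draws a fresh vector $\xi_n^{(t)}$ of independent signs with mean $\lambda_n\theta$. Its oracle returns $\mu(x-r_0\xi_n^{(t)}/\sqrt d)$, which is an unbiased gradient of $\frac\mu2\|x-r_0\lambda_n\theta/\sqrt d\|^2$. Other devices are as before. Now (9) holds with $S=\bar S=\langle\lambda,w\rangle\theta$.

Statelessness makes the likelihood factor over pairs $(n,t)$. Steps 3 and 4 apply with each pair treated as a member that transmits once. Since $\bar\alpha_n\le1/y_n$, they give $\iota_{n,t}\le8\rho/y_n$. Summing over pairs again gives (11). Then (12) yields $\mathcal E_T\ge\Psi_T(w)/216$.

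**Step 7: Sampling term.** Use the fresh-sample instance at all devices, with $\lambda_n=w_n/(\|w\|_2\sqrt T)$, and reveal every sample. The score has second moment at most $4\pi^2+\frac43T\sum_n\lambda_n^2<54$. By (12), every protocol has $\mathcal E_T\ge\|w\|_2^2/(216T)$. Averaging this with each channel bound proves Theorem 2. $\blacksquare$

### D. Device Clustering

Suppose each member is heard only by its own head. Then (2) equals $\sum_k\max_{n\in\mathcal C_k}w_n^2/\alpha_{nk}$. Even without cooperative reception, the sum within each cluster in $\mathcal J$ can therefore be replaced by a maximum.

More generally, partition the members into clusters $\mathcal C_1,\dots,\mathcal C_K$ and a set $\mathcal S$ of individually combined stragglers. Define
$$\Phi_{\rm cl}=\min\Big\{\sum_k\max_{n\in\mathcal C_k}\frac{w_n^2}{\alpha_{nk}}+\sum_{n\in\mathcal S}\frac{w_n^2}{\bar\alpha_n}\Big\},$$
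where empty clusters cost zero. This restricts (2) to solutions in which one variable alone satisfies each constraint. Hence $\Phi\le\Phi_{\rm cl}\le\mathcal J$. For equal weights and power-law gains, the first sum is the sum of powers of cluster radii studied in [16].

**Theorem 3.** *Suppose the devices are distinct points in the plane, their weights are equal, and $\alpha_{nk}=\operatorname{dist}(n,k)^{-\gamma}$.*

*(a) If $\gamma>2$, then $\Phi_{\rm cl}\le C\Phi$ for every deployment and every choice of heads.*

*(b) If $0<\gamma\le2$, there are deployments with arbitrarily large $K$ for which $\Phi_{\rm cl}\ge c\,\Phi\log K$.*

*Proof.* By homogeneity, take all weights equal to 1.

(a) Let $(u,s)$ solve (2). Declare $n$ a straggler if $\bar\alpha_ns_n\ge1/2$. The stragglers cost at most $2\sum_ns_n$.

About each remaining member, draw the open disk whose radius is its distance to the nearest head. As in Vitali's covering lemma, select disjoint disks $B(x_i,r_i)$ greedily in decreasing order of radius. Every remaining member is within $2r_i$ of some $x_i$, and hence within $3r_i$ of the head nearest to $x_i$. This gives clusters of total cost at most $3^\gamma\sum_ir_i^\gamma$.

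Write $u(B)$ for the sum of $u_k$ over heads in $B$, and put $\eta=(\gamma-2)/2$. The constraint for $x_i$ implies
$$\tfrac12\le\sum_{j\ge1}u\big(B(x_i,2^jr_i)\big)\,(2^{j-1}r_i)^{-\gamma}.$$
We can therefore assign $i$ to a class $j\ge1$ such that
$$u\big(B(x_i,2^jr_i)\big)\ge c\,2^{-\eta j}(2^jr_i)^\gamma.$$

Within class $j$, greedily select disjoint enlarged disks $B(x_l,2^jr_l)$. Charge each $i$ in the class to a selected $l$ whose enlarged disk meets its own and has $r_l\ge r_i$. The original disks charged to $l$ are disjoint and lie in $B(x_l,3\cdot2^jr_l)$. Comparing areas gives
$$\sum_{i\to l}r_i^\gamma\le r_l^{\gamma-2}\sum_{i\to l}r_i^2\le9\cdot4^jr_l^\gamma\le C2^{-\eta j}u\big(B(x_l,2^jr_l)\big).$$
Summing over $l$ and then over $j$ gives $\sum_ir_i^\gamma\le C\sum_ku_k$.

(b) Let $q=4^{1/\gamma}\ge2$. Place $K=4^\ell$ heads at the points $\sum_{i=0}^{\ell-1}q^iv_i$ with $v_i\in\{0,1\}^2$. Place $K$ members on the circle of radius $1/4$ about each head.

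Fixing the digits $v_i,\dots,v_{\ell-1}$ defines a block of $4^i=q^{i\gamma}$ heads, with diameter at most $\sqrt2q^i$. The base points of different blocks of this size are at least $q^i$ apart. Thus any disk of radius $r\ge1/4$ contains $O(r^\gamma)$ heads.

The nested blocks around a member give $\bar\alpha_n\ge\sum_{i=1}^\ell3\cdot4^{i-1}(2q^i)^{-\gamma}\ge c\ell$. Taking all $u_k$ equal shows that $\Phi\le CK/\ell$.

On the other hand, a nonempty cluster has radius $r\ge1/4$, costs $r^\gamma$, and contains members from $O(r^\gamma)$ circles. A circle consisting entirely of stragglers costs at least $4^{-\gamma}$, since $\bar\alpha_n\le4^\gamma K$. Hence $\Phi_{\rm cl}\ge cK$. $\blacksquare$

## V. Results for a Budget-Constrained Grid

Place the devices on $\{1,\dots,\sqrt N\}^2$, with $w_n=1/N$ and $\alpha_{nk}=\operatorname{dist}(n,k)^{-\gamma}$ for some $\gamma>0$. Following [1], a design is *feasible* if every backhaul link has length at most $\tau$ and
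$$KL_N+L_D\cdot(\text{total backhaul length})\le B.$$
Assume $\tau\ge1$ and $1\le B/L_N\le N/4$. Define
$$\ell_B=\frac B{L_D+L_N/\tau},\qquad M=\min\Big\{\frac B{L_N},\,1+\frac{\ell_B^2}N\Big\},\qquad\Phi_B=\frac{N^{\gamma/2-2}}{g(M)},$$
where
$$g(M)=\begin{cases}1,&\gamma<2,\\ \log2M,&\gamma=2,\\ M^{\gamma/2-1},&\gamma>2.\end{cases}$$

**Theorem 4.** *On this grid, with constants depending only on $\gamma$:*

*(a) Over feasible designs, $\min\Phi=\Theta(\Phi_B)$ and $\min\mathcal J=\Theta(N^{\gamma/2-1}M^{-\gamma/2})$.*

*(b) Let $B/(L_NN^2)\le\varepsilon\le c$. For every feasible design and every protocol, $\mathcal E_T\le\varepsilon$ requires*
$$T\ge\frac c\varepsilon\Big(\frac{\Phi_B}\rho+\frac1N\Big).$$
*For stateless protocols, this holds for all $0<\varepsilon\le c$.*

*(c) For $0<\varepsilon\le1$, a feasible design with the scheme of Section III attains $\mathcal E_T\le\varepsilon$ in*
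$$O\Big(\frac1\varepsilon\Big(\frac{\Phi_B}\rho+\frac1N\Big)+\frac{LH}{\mu\sqrt\varepsilon}\Big)$$
*rounds.*

*Proof.* **Lower bounds.** A feasible design has $K\le B/L_N$. A spanning tree of its backhaul has length $\ell\le K\tau$, so the budget also gives $\ell\le\ell_B$.

Let $r=c_0\sqrt{N/M}$. If $r\ge1$, the number of devices within distance $r$ of a head is $O(\min\{Kr^2,\,r^2+r\ell\})$. For a small enough constant $c_0$, this is at most $N/4$. If $r<1$, only the heads themselves are that close. In either case, at least $3N/4$ members are farther than $r$ from every head. Call them *far*. Their contribution proves the lower bound on $\mathcal J$.

Summing over annuli gives, for each head $k$,
$$\sum_{n\text{ far}}\alpha_{nk}\le C\int_{\max(r,1)/2}^{2\sqrt N}x^{1-\gamma}\,dx\le\frac{C'}{N\Phi_B}=:\Sigma.$$
At most $N/4$ far members can therefore have $\bar\alpha_n>4K\Sigma/N$. The other far members form a set $\mathcal F$ of size at least $N/2$.

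Put $y_n=1/\Sigma$ on $\mathcal F$ and zero elsewhere. Since $K\le N/4$, this vector lies in $\mathcal Y$. By (3), $\Phi\ge1/(2N\Sigma)\ge c\Phi_B$.

Next, put $\lambda_n=\min\{1,(\rho TN\Sigma)^{-1/2}\}$ on $\mathcal F$ and zero elsewhere. The pair $(\lambda,y)$ is admissible. If $\rho T\le N/(96K\Sigma)$, all members of $\mathcal F$ are weak, so (5) and Theorem 2 give
$$\mathcal E_T\ge c\min\{1,\Phi_B/(\rho T)\}.$$
For small enough $\varepsilon$, this forces $\rho T\ge c\Phi_B/\varepsilon$. For stateless protocols, the displayed bound needs no restriction on $T$. In the remaining case,
$$\rho T>\frac N{96K\Sigma}\ge\frac{c\,\Phi_BN^2}K\ge\frac{c\,\Phi_B}\varepsilon,$$
because $\varepsilon\ge K/N^2$. The sampling term of Theorem 2 gives $T\ge c/(N\varepsilon)$, which completes (b).

**Construction.** If $M<64$, use one head and set $j=1$. Otherwise, set $j=\lfloor\sqrt M/8\rfloor$ and place $j^2$ heads at the points whose coordinates have the form $\lceil i\sqrt N/j\rceil$, $1\le i\le j$. Connect them along their $j$ rows and one column, using length at most $2j\sqrt N$. Insert relay heads every $\lfloor\tau\rfloor$ steps. Since $\ell_B\ge\sqrt{MN/2}$, the total cost is at most
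$$j^2L_N+2j\sqrt N\,(L_D+2L_N/\tau)\le B\big(\tfrac1{64}+\tfrac1{\sqrt2}\big)<B.$$

Among the $j^2$ original heads, the $i$-th nearest to any member is within distance $C\sqrt{iN}/j$. The case $i=1$ gives the upper bound on $\mathcal J$. The sum of the gains from any member to these heads is at least
$$c\,(j/\sqrt N)^\gamma\sum_{i\le j^2}i^{-\gamma/2}\ge c\,j^2N^{-\gamma/2}g(M).$$
Giving these heads equal values $u_k$ in (2) yields $\Phi\le C\Phi_B$. This proves (a), and (c) follows from Theorem 1. $\blacksquare$

**Impact of the budget.** The objective $\mathcal J$ suggests that backhaul gains a factor $M^{\gamma/2}$ for every path-loss exponent. With an order-optimal transceiver, the gain is only $g(M)$. At the exponent $\gamma=3.76$ used in [1], these factors are $M^{1.88}$ and $M^{0.88}$. On the other hand, $\min\Phi$ is smaller than $\min\mathcal J$ by a factor of order $N/M$ whenever $\gamma>2$. In that range, a single head with no backhaul has a smaller $\Phi$ than the best $\mathcal J$ as long as $M\le cN^{2/\gamma}$.

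## VI. Conclusions

Under the stated fading and learning assumptions, one covering LP describes the channel cost of two-tier OTA learning up to constants. Its primal solution gives a linear transceiver. Its dual solution divides the receiver noise among the devices and gives a lower bound. The program also shows when clustering is sufficient in the plane and how much a backhaul budget can gain on a grid.

We have not optimized the constants or matched the $H^2/T^2$ term. For protocols with memory, the channel term of our lower bound counts only weak members. The optimal error beyond that regime, and the value of relaying between members, are not determined here.
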